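\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\usepackage{indentfirst}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{rem}[lemma]{Remark}

\DeclareMathOperator{\spec}{Spec}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dom}{Dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Rh}{\widehat{\mathbb{R}}}

\begin{document}

\title{Sharp simultaneous enclosures from second order relative spectra of self-adjoint operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
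Levitin and Shargorodsky showed that for each point $z$ of a second order relative spectrum of a self-adjoint operator there is a spectral point within $|\im z|$ of $\re z$. We prove that any $m$ conjugate pairs $z_j,\overline{z}_j$ can be matched one-to-one with $m$ spectral points $\lambda_j$, counted with multiplicity, so that $|\lambda_j-\re z_j|\le\cot\frac{\pi}{2m+2}\,|\im z_j|$. No a priori information about the operator or the trial space is needed, and the constant is optimal for every $m$. We also find all compact intervals in which $m$ given non-real pairs guarantee $m$ spectral points. The answer is given by the Blaschke product with critical points $z_j$. Two examples are worked out explicitly.
\end{abstract}

{\small \textbf{Keywords:} second order relative spectrum, eigenvalue enclosures, multiplicity, spectral pollution, Blaschke products}

\medskip

{\small \textbf{2020 Mathematics Subject Classification:} 47A75, 65J10, 30J10}

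\newpage
\tableofcontents
\newpage

\section{Introduction}

Consider a self-adjoint operator $A$, bounded or not, in a complex Hilbert space $\HH$, and a finite dimensional trial space $\LL\subset\dom(A)$. The eigenvalues of the compression of $A$ to $\LL$ may lie deep inside a gap of $\spec(A)$. The second order relative spectrum $\spec_2(A,\LL)$, introduced by Davies \cite{Da} (see Definition \ref{Def}), is a safeguard against such spectral pollution. Levitin and Shargorodsky \cite[Theorem 2.5]{LS}, extending \cite{Sh}, proved that every $z\in\spec_2(A,\LL)$ satisfies
\begin{equation}\label{LSenc}
\spec(A)\cap[\re z-|\im z|,\ \re z+|\im z|]\ne\varnothing .
\end{equation}
They deduced this from a \emph{disc lemma} \cite[Lemma 5.2]{LS}: if the open disc with diameter $(a,b)$ meets $\spec_2(A,\LL)$, then $(a,b)$ meets $\spec(A)$.

The enclosure was later sharpened by Boulton and Levitin \cite{BL} and by Strauss \cite{St1} under an a priori assumption. If $(a,b)\cap\spec(A)=\{\lambda\}$ and $z\in\spec_2(A,\LL)$ lies in the above disc, then
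\begin{equation}\label{Stenc}
\re z-\frac{|\im z|^2}{b-\re z}\le\lambda\le\re z+\frac{|\im z|^2}{\re z-a}.
\end{equation}
This amounts to the disc lemma for the intervals $(a,\lambda)$ and $(\lambda,b)$.

These results use one point of $\spec_2(A,\LL)$ at a time. Suppose that a computation returns a cluster of $m$ conjugate pairs whose intervals \eqref{LSenc} have a common point. A single simple eigenvalue could then account for all $m$ enclosures. Must $A$ nevertheless have $m$ eigenvalues nearby, and how near?

The closest earlier result is due to Boulton and Strauss \cite{BS}. They showed that if $\LL$ is sufficiently close to the eigenspace of an isolated eigenvalue, then the number of conjugate pairs near this eigenvalue equals its multiplicity. Better convergence rates were found in \cite{St2} and \cite{BH}. These are a priori statements, and their hypotheses involve the unknown eigenvectors and spectral gaps. Our question goes the opposite way, from the computed points to the operator.

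We show (Theorem \ref{match}) that any $m$ conjugate pairs $z_j,\overline z_j$ in $\spec_2(A,\LL)$ give rise to $m$ points $\lambda_j\in\spec(A)$, none repeated more often than its multiplicity allows, such that
\begin{equation}\label{mainenc}
|\lambda_j-\re z_j|\le K_m|\im z_j|,\quad j=1,\dots,m,\qquad K_m:=\cot\frac{\pi}{2m+2}.
\end{equation}
The constant does not depend on $A$, on $\dim\LL$, or on the remaining points of $\spec_2(A,\LL)$, and it cannot be reduced for any $m$. Since $K_1=1$, the case $m=1$ is \eqref{LSenc}. The next values are $K_2=\sqrt3$ and $K_3=1+\sqrt2$.

One can also treat each configuration of points separately. Let $z_1,\dots,z_m$ lie in the open upper half-plane, and let $f$ be a Blaschke product of degree $m+1$ for this half-plane with critical points $z_j$. We prove (Theorem \ref{exact}) that the $z_j$ guarantee $m$ spectral points in $[a,b]$ \emph{if and only if} $f$ is one-to-one on the rest of the extended real line.

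The theorems are stated in Section 2. Sections 3 and 4 present two examples: the first shows that $K_m$ is optimal, and the second compares the new enclosures with the disc lemma. The proofs occupy Section 5. The calculations behind the examples are carried out in Sections 6 and 7, and Section 8 discusses the scope of the results.

\section{Main results}

We write $E(\cdot)$ for the spectral measure of $A$ and put
$$
N_A[a,b]:=\dim E([a,b])\HH .
$$
The \emph{multiplicity} of $\lambda\in\spec(A)$ has its usual meaning if $\lambda$ is in the discrete spectrum, and is infinite if $\lambda$ is in the essential spectrum. We set $\CC_+=\{z:\im z>0\}$ and $\Rh=\RR\cup\{\infty\}$. Scalar products are linear in the first argument.

\begin{definition}\label{Def}
Given $\LL\subset\dom(A)$ with $\dim\LL=n<\infty$, define $Q(z):\LL\to\LL$ by
$$
(Q(z)u,v)=((A-z)u,(A-\overline z)v),\qquad u,v\in\LL .
$$
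Then $\spec_2(A,\LL)$ is the set of zeros of $\det Q$. This polynomial is monic, has degree $2n$ and is non-negative on $\RR$, so
$$
\det Q(z)=\prod_{j=1}^n(z-\zeta_j)(z-\overline\zeta_j),\qquad \im\zeta_j\ge0 .
$$
We denote the unordered list $\zeta_1,\dots,\zeta_n$ by $\spec_2^+(A,\LL)$. A \emph{selection} from $\spec_2^+(A,\LL)$ is any sublist of it.
\end{definition}

Thus conjugate pairs are counted with algebraic multiplicity, as in \cite{BS}. Our first theorem contains \eqref{mainenc}.

\begin{theorem}\label{match}
Let $z_1,\dots,z_m$ be a selection from $\spec_2^+(A,\LL)$, and let $t_1,\dots,t_m>0$ satisfy $\sum t_j\le1$. Then there are $\lambda_1,\dots,\lambda_m\in\spec(A)$, among which no number occurs more often than its multiplicity, such that
\begin{equation}\label{weighted}
|\lambda_j-\re z_j|\le\tan\left(\frac{\pi}{2(1+t_j)}\right)\im z_j,\qquad j=1,\dots,m .
\end{equation}
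The choice $t_j=1/m$ gives \eqref{mainenc}. For every $m$, the constant $K_m$ in \eqref{mainenc} is the smallest possible.
\end{theorem}

\begin{rem}
Unequal weights are useful when the imaginary parts differ in size. For non-real points, the choice $t_j=\im z_j/\sum_k\im z_k$ gives
$$
|\lambda_j-\re z_j|\le\im z_1+\dots+\im z_m .
$$
Indeed, the function $\frac{\pi t}{2(1+t)}-\arctan t$ vanishes at $0$ and $1$, and its derivative changes sign once in between, from plus to minus. So it is non-negative, which means that $\tan\frac{\pi}{2(1+t)}\le1/t$ for $0<t\le1$.
\end{rem}

Theorem \ref{match} is derived from a counting version of the disc lemma. For $a\le b$ and $\im z\ge0$, let $\theta(z)$ be the angle subtended at $z$ by $[a,b]$. Thus $\theta(z)=\arg\frac{z-b}{z-a}\in[0,\pi)$ for $z\in\CC_+$, while $\theta=\pi$ on $[a,b]$ and $\theta=0$ on the rest of $\RR$. We read $\pi/0$ as $+\infty$.

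\begin{theorem}\label{angles}
If a selection $z_1,\dots,z_m$ from $\spec_2^+(A,\LL)$ satisfies
\begin{equation}\label{anglecond}
\sum_{j=1}^m\frac{\pi}{\theta(z_j)}\le m+1,
\end{equation}
then $N_A[a,b]\ge m$. For no $m$ can the right-hand side of \eqref{anglecond} be increased.
\end{theorem}

For $m=1$, condition \eqref{anglecond} says that $z_1$ lies in the closed disc with diameter $[a,b]$.

We turn to the exact criterion. By a \emph{Blaschke product} we mean a rational function which maps $\CC_+$ into $\CC_+$ and $\Rh$ into $\Rh$. The Cayley transform identifies these functions with the non-constant finite Blaschke products in the unit disc. We need the following theorem of Heins \cite{He} (see also \cite{KR}, \cite{SW}).

\smallskip
\emph{For any $z_1,\dots,z_m\in\CC_+$ there is a Blaschke product $f$ of degree $m+1$ whose critical points in $\CC_+$, listed with multiplicity, are $z_1,\dots,z_m$. It is unique up to composition on the left with a conformal automorphism of $\CC_+$.}

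\begin{theorem}\label{exact}
Let $z_1,\dots,z_m\in\CC_+$, let $f$ be as above, and let $a<b$. The following are equivalent.
\begin{itemize}
\item[\textup{(i)}] $N_A[a,b]\ge m$ for every pair $(A,\LL)$ such that $z_1,\dots,z_m$ is a selection from $\spec_2^+(A,\LL)$.
\item[\textup{(ii)}] $f$ is one-to-one on $\Rh\setminus[a,b]$.
\end{itemize}
If \textup{(ii)} fails, then \textup{(i)} fails for a real symmetric matrix $A$ of order $m+1$.
\end{theorem}

The last theorem guarantees fewer spectral points, but it places no restriction on the angles.

\begin{theorem}\label{additive}
Let $\spec_2^+(A,\LL)$ consist of $\zeta_1,\dots,\zeta_n$. For all $a\le b$,
$$
N_A[a,b]\ge\sum_{j=1}^n\max\left\{\frac{2\theta(\zeta_j)}{\pi}-1,\ 0\right\}.
$$
\end{theorem}

Every point in the open disc with diameter $(a,b)$ makes a positive contribution to this sum, so Theorem \ref{additive} also contains the disc lemma.

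\section{Example I: a multiple conjugate pair}

Take $A=\diag(\sqrt3,0,-\sqrt3)$ in $\CC^3$, and let $\LL$ be the orthogonal complement of $(2,1,2)$. In the orthonormal basis $(1,0,-1)/\sqrt2$, $(1,-4,1)/\sqrt{18}$ of $\LL$,
$$
Q(z)=\begin{pmatrix}z^2+3&-2z/\sqrt3\\-2z/\sqrt3&z^2+1/3\end{pmatrix},\qquad \det Q(z)=(z^2+1)^2 .
$$
The pair $\pm i$ is double, but the interval $[-1,1]$ given by \eqref{LSenc} contains just one simple eigenvalue. So one cannot simply add multiplicities to \eqref{LSenc}.

For general $m$, put $\vartheta_k=\frac{(2k-1)\pi}{2m+2}$, $k=1,\dots,m+1$, and
\begin{equation}\label{exI}
A=\diag(\cot\vartheta_1,\dots,\cot\vartheta_{m+1}),\qquad
\LL=\Big\{u\in\CC^{m+1}:\sum_k\frac{u_k}{\sin\vartheta_k}=0\Big\}.
\end{equation}
We check in Section 6 that $\det Q(z)=(z^2+1)^m$. The extreme eigenvalues of $A$ are $\pm K_m$, and any $m$ of the $m+1$ eigenvalues include one of them. Hence $K_m$ cannot be decreased in \eqref{mainenc}.

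Moreover, $[-K_m,K_m]$ subtends the angle $\pi m/(m+1)$ at $i$, so \eqref{anglecond} holds with equality. A slightly shorter symmetric interval contains only $m-1$ eigenvalues. This gives the last assertion of Theorem \ref{angles}.

\section{Example II: two neighbouring conjugate pairs}

Suppose we know only that $-s+i,\ s+i$ is a selection from $\spec_2^+(A,\LL)$, where $s\ge0$. We look for the smallest $b$ for which $N_A[-b,b]\ge2$ is guaranteed.

To obtain two spectral points from the disc lemma one has to apply it to two disjoint intervals. The best choice is $(-b,0)$ and $(0,b)$, and it requires $b>s+1/s$. This bound blows up as the two pairs approach each other. Theorem \ref{angles} applies as soon as
\begin{equation}\label{exIIa}
b\ge\frac1{\sqrt3}+\sqrt{s^2+\frac43}\,,
\end{equation}
and Theorem \ref{exact} gives the necessary and sufficient condition
\begin{equation}\label{exIIb}
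b\ge r(s):=\left(1-s^2+2\sqrt{1+s^2+s^4}\right)^{1/2}.
\end{equation}
Both formulae are derived in Section 7. Table \ref{tab} compares the three thresholds. Since $r(s)\to\sqrt3$ as $s\to0$, the constant $K_2$ remains optimal if only simple pairs are admitted.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|rrrr|}
\hline
$s$&0&0.1&0.5&1\\ \hline
disc lemma&$\infty$&10.100&2.500&2.000\\
Theorem \ref{angles}&1.732&1.736&1.836&2.105\\
Theorem \ref{exact} (exact)&1.732&1.732&1.744&1.861\\ \hline
\end{tabular}
\end{center}
\caption{\label{tab}\small Thresholds for $b$ which guarantee $N_A[-b,b]\ge2$, rounded to three decimals.}
\end{table}

\section{Proofs of the main results}

Let $P$ be the orthogonal projection onto $\LL$, and put
$$
B=PA|_\LL,\qquad R=(I-P)A|_\LL,\qquad W=R^*R .
$$
We regard $R$ as an operator from $\LL$ onto its finite dimensional range. Then
$$
Q(z)=(B-z)^2+W .
$$
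For real $x$ we have $(Q(x)u,u)=\|(A-x)u\|^2$. In particular, $Q(x)>0$ unless $x\in\spec_2(A,\LL)$.

We first discard the points which have not been selected. The factorisation in the next lemma is a case of the spectral factorisation of positive matrix polynomials \cite{GLR}. We prove it by the usual invariant subspace argument for Riccati equations (cf.\ \cite{LR}).

\begin{lemma}\label{fact}
Suppose that $\spec_2(A,\LL)\cap\RR=\varnothing$. Then there is a positive definite operator $Y$ on $\LL$ such that $Z=B+iY$ satisfies $Q(z)=(Z^*-z)(Z-z)$, and the eigenvalues of $Z$, with algebraic multiplicities, form the list $\spec_2^+(A,\LL)$.
\end{lemma}

\begin{proof}
The operator
$$
T=\begin{pmatrix}B&I\\-W&B\end{pmatrix}
$$
on $\LL\oplus\LL$ satisfies $\det(T-z)=\det Q(z)$. Hence its spectral subspace $\mathcal N$ corresponding to $\CC_+$ has the same dimension as $\LL$. For $u_0\oplus v_0\in\mathcal N$, the vector $u(t)\oplus v(t)=e^{itT}(u_0\oplus v_0)$ decays exponentially as $t\to+\infty$. From $u'=i(Bu+v)$ and $v'=i(Bv-Wu)$ we get $\frac{d}{dt}(v,u)=-i\big((Wu,u)+\|v\|^2\big)$, and so
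\begin{equation}\label{energy}
(v_0,u_0)=i\int_0^\infty\big((Wu,u)+\|v\|^2\big)\,dt .
\end{equation}
If the integral vanishes, then $v\equiv0$ and $u'=iBu$. In that case $\|u(t)\|$ is constant, and therefore zero.

Thus $(v_0,u_0)$ is a positive multiple of $i$ for every non-zero element of $\mathcal N$. It follows that $\mathcal N$ is a graph $\{u\oplus iYu:u\in\LL\}$ with $Y>0$, and $T|_{\mathcal N}$ is similar to $Z=B+iY$. The invariance of $\mathcal N$ means that $-W+iBY=iYZ$, that is, $W=Y^2+i(BY-YB)$. Hence $Z^*Z=B^2+W$. Together with $Z+Z^*=2B$, this gives the factorisation.
\end{proof}

We call $(A,\LL)$ a \emph{reduced pair for $z_1,\dots,z_m$} if all $z_j\in\CC_+$ and these points make up the whole list $\spec_2^+(A,\LL)$. In that case $\dim\LL=m$.

\begin{lemma}\label{reduce}
For every selection from $\spec_2^+(A,\LL)$ there are an orthogonal decomposition $A=A_0\oplus A_1$ and a subspace $\MM\subset\dom(A_1)$ with the following properties. Each real member of the selection is an eigenvalue of $A_0$ whose multiplicity is at least the number of times it is selected, and $(A_1,\MM)$ is a reduced pair for the non-real members.
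\end{lemma}

\begin{proof}
Let $\LL_0$ be the span of those eigenvectors of $A$ which lie in $\LL$. It reduces $A$, so that $A=A_0\oplus A_1$ with $A_0=A|_{\LL_0}$. Accordingly, $\LL=\LL_0\oplus\LL_1$ and $Q(z)=(A_0-z)^2\oplus Q_1(z)$. Since $\LL_1$ contains no eigenvectors of $A$, we have $Q_1(x)>0$ on $\RR$. So the real members of $\spec_2^+(A,\LL)$ are the eigenvalues of $A_0$, with multiplicity, and the others form $\spec_2^+(A_1,\LL_1)$.

Apply Lemma \ref{fact} to $(A_1,\LL_1)$. The operator $Z$ can be triangularised with its eigenvalues in any order. Hence it has an invariant subspace $\MM$ such that the eigenvalues of $Z_\MM=Z|_\MM$ are the selected non-real points. For $u,v\in\MM$,
$$
((A_1-z)u,(A_1-\overline z)v)=((Z_\MM-z)u,(Z_\MM-\overline z)v).
$$
Thus the pencil associated with $(A_1,\MM)$ is $(Z_\MM^*-z)(Z_\MM-z)$, and its determinant has the required zeros.
\end{proof}

Spectral points will be counted by the principle behind Lehmann's bounds \cite{Le} (see also \cite{DP}).

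\begin{lemma}\label{lehmann}
If $((A-a)u,(A-b)u)\le0$ for all $u$ in a $k$-dimensional subspace of $\dom(A)$, then $N_A[a,b]\ge k$.
\end{lemma}

\begin{proof}
The left-hand side equals $\int(\lambda-a)(\lambda-b)\,d(E(\lambda)u,u)$. It is positive if $u\ne0$ and $E([a,b])u=0$. So $E([a,b])$ is injective on the subspace.
\end{proof}

In Lemmas \ref{compare}--\ref{mobius}, $(A,\LL)$ is a reduced pair for $z_1,\dots,z_m$. We write $z=x+iy$ and $y_j=\im z_j$. The central object is the function
\begin{equation}\label{tau}
\tau(x)=\tr\Big(Q(x)^{-1}-\big(Q(x)^{-1}(B-x)\big)^2\Big),\qquad x\in\RR .
\end{equation}
We shall bound $\tau$ in terms of the $z_j$, and then bound the eigenvalues of $B$ in terms of $\tau$. The first step adapts the maximum principle argument behind the Schwarz lemmas of Ahlfors \cite{Ah} and Heins \cite{He}.

\begin{lemma}\label{compare}
Let $w\le0$ be a smooth function on $\CC_+\setminus\{z_1,\dots,z_m\}$ such that
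$$
y^2\Delta w\ge e^{2w}-1,
$$
and such that $w(z)-\sum_j\log|z-z_j|$ is bounded near each of the points $z_1,\dots,z_m$. If $x,q\in\RR$ and $w(x+iy)=-\frac23qy^2+o(y^2)$ as $y\searrow0$, then $3\tau(x)\le q$.
\end{lemma}

\begin{proof}
Put $G(z)=(B-z)(B-\overline z)+W=Q(x)+y^2$. This operator is positive definite, and $(Gu,u)=\|(A-z)u\|^2=\|(A-\overline z)u\|^2$. By the Cauchy--Schwarz inequality, $C=G^{-1/2}Q(z)G^{-1/2}$ is a contraction. Let $s_1,\dots,s_m\in[0,1]$ be its singular values, and set
$$
U(z)=\log|\det Q(z)|-\log\det G(z)=\log\prod_k s_k .
$$
Since $\partial_zG=\overline z-B$ and $\partial_{\overline z}G=z-B$, we have
$$
\Delta\log\det G=4\tr\big(G^{-1}-G^{-1}(B-\overline z)G^{-1}(B-z)\big).
$$
On the other hand, $Q(z)=G-2iy(B-z)$, and therefore
\begin{align*}
\tr C^*C&=\tr\Big[\big(I+2iyG^{-1}(B-\overline z)\big)\big(I-2iyG^{-1}(B-z)\big)\Big]\\
&=m-4y^2\tr G^{-1}+4y^2\tr\big(G^{-1}(B-\overline z)G^{-1}(B-z)\big)\\
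&=m-y^2\Delta\log\det G .
\end{align*}
The function $\log|\det Q|$ is harmonic in $\CC_+\setminus\{z_1,\dots,z_m\}$. So in this domain
\begin{equation}\label{super}
y^2\Delta U=-\sum_k(1-s_k^2)\le\prod_ks_k^2-1=e^{2U}-1 .
\end{equation}
Further, $U(z)-\sum_j\log|z-z_j|$ is bounded near each $z_j$. Also $U$ tends to zero at every real point, where $G=Q$, and at infinity, where $Q(z)/z^2\to I$ and $G(z)/|z|^2\to I$.

We claim that $w\le U$. Introduce the Green functions
\begin{equation}\label{green}
g_j(z)=\log\left|\frac{z-\overline z_j}{z-z_j}\right|>0,
\end{equation}
and for $\varepsilon>0$ let $h=w-U-\varepsilon\sum_jg_j$. Then $h\to-\infty$ at each $z_j$, and $\limsup h\le0$ at each point of $\Rh$. If $h$ were positive somewhere, it would attain a positive maximum in $\CC_+\setminus\{z_1,\dots,z_m\}$. At that point $w>U$, and \eqref{super} would give $y^2\Delta h\ge e^{2w}-e^{2U}>0$, which is impossible at a maximum. So $h\le0$, and the claim follows on letting $\varepsilon\to0$.

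Finally, let $p=\det Q$. As $y\searrow0$,
\begin{align*}
\log|p(x+iy)|&=\log p(x)-\tfrac12y^2(\log p)''(x)+O(y^4),\\
\log\det G(x+iy)&=\log p(x)+y^2\tr Q(x)^{-1}+O(y^4).
\end{align*}
Since $Q'(x)=-2(B-x)$ and $Q''=2I$, we have
$$
(\log p)''=\tr\big(2Q^{-1}-4(Q^{-1}(B-x))^2\big).
$$
Hence $U(x+iy)=-2\tau(x)y^2+O(y^4)$, and $w\le U$ yields $3\tau(x)\le q$.
\end{proof}

We apply Lemma \ref{compare} to two functions $w$. One of them is built from a Blaschke product $f$ of degree $m+1$. After composition on the left with an automorphism of $\CC_+$, we may assume that $f(\infty)=\infty$. Because $f$ preserves both half-planes, its poles are simple and lie on $\Rh$, and the residues at the finite poles are negative. A further affine map brings $f$ to the \emph{normal form}
\begin{equation}\label{normal}
f(z)=z+\sum_{k=1}^m\frac{\gamma_k^2}{\beta_k-z},\qquad \beta_1<\dots<\beta_m,\quad\gamma_k>0 .
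\end{equation}
We write $\{f,x\}=f'''/f'-\frac32(f''/f')^2$ for the Schwarzian derivative, and put $\sigma_j(x)=y_j/|x-z_j|^2$.

\begin{lemma}\label{bounds}
\textup{(a)} If $t_j>0$ and $\sum t_j\le1$, then
$$
3\tau(x)\le\sum_{j=1}^m\Big(2+\frac1{t_j}\Big)\sigma_j(x)^2,\qquad x\in\RR .
$$
\textup{(b)} If $f$ has the form \eqref{normal} and its critical points in $\CC_+$ are $z_1,\dots,z_m$, then $3\tau(x)\le\frac12\{f,x\}$ for all $x\in\RR\setminus\{\beta_1,\dots,\beta_m\}$.
\end{lemma}

\begin{proof}
(a) Let $\nu_j=1+1/t_j$, and with $g_j$ from \eqref{green} put
$$
w_j=\log\frac{\nu_j\sinh g_j}{\sinh\nu_jg_j}\le0,\qquad w=\sum_jt_jw_j .
$$
The function $g_j$ is harmonic away from $z_j$, and
$$
y|\nabla g_j|=\frac{2yy_j}{|z-z_j||z-\overline z_j|}=\sinh g_j .
$$
Consequently
$$
y^2\Delta w_j=\sinh^2g_j\left(\frac{\nu_j^2}{\sinh^2\nu_jg_j}-\frac1{\sinh^2g_j}\right)=e^{2w_j}-1 .
$$
The function $r\mapsto e^{2r}-1$ is convex and vanishes at $0$. As $\sum t_j\le1$, it follows that $y^2\Delta w\ge e^{2w}-1$. Near $z_j$ we have
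$$
t_jw_j=-t_j(\nu_j-1)g_j+O(1)=\log|z-z_j|+O(1).
$$
As $y\searrow0$, we have $g_j=2\sigma_j(x)y+o(y)$ and $w_j=-\frac16(\nu_j^2-1)g_j^2+O(g_j^4)$. So Lemma \ref{compare} applies with $q=\sum_jt_j(\nu_j^2-1)\sigma_j(x)^2$. It remains to note that $t_j(\nu_j^2-1)=2+1/t_j$.

(b) Let $w=\log(y|f'|/\im f)$. By the Schwarz--Pick lemma, $w\le0$. Since the zeros of $f'$ in $\CC_+$ are the $z_j$, the function $w$ has the required singularities. From $\Delta\log y=-y^{-2}$ and $\Delta\log\im f=-|f'|^2/(\im f)^2$ we get $y^2\Delta w=e^{2w}-1$. If $x$ is not a pole, then $f'(x)>0$ and
\begin{align*}
\log|f'(x+iy)|&=\log f'(x)-\tfrac12y^2(\log f')''(x)+O(y^4),\\
y^{-1}\im f(x+iy)&=f'(x)-\tfrac16y^2f'''(x)+O(y^4).
\end{align*}
Hence $w(x+iy)=-\frac13\{f,x\}y^2+O(y^4)$, and Lemma \ref{compare} applies with $q=\frac12\{f,x\}$.
\end{proof}

The second step is a Sturm comparison. It is modelled on the classical link between the Schwarzian derivative, oscillation and univalence \cite{Ne}.

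\begin{lemma}\label{sturm}
Let $\psi$ be a positive $C^2$ function on $(c,+\infty)$ with $\psi''+3\tau\psi\le0$. Suppose that $\psi$ stays bounded and $\psi'\to0$ as $x\to+\infty$. Then $B\le cI$.
\end{lemma}

\begin{proof}
Suppose that the largest eigenvalue $\beta$ of $B$ exceeds $c$, and let $e$ be a corresponding unit eigenvector. The vector $\xi=Re$ is non-zero, because $\|\xi\|^2=(Q(\beta)e,e)$. For $x>\beta$ define
$$
S=(B-x)^{-1},\qquad X=SR^*,\qquad \Gamma=I+X^*X,\qquad\Lambda=(I+XX^*)^{-1}.
$$
Here $\Gamma$ acts on the range of $R$, and $\Lambda$ acts on $\LL$. Since $S'=S^2$ and $I+XX^*=SQS$, we have
\begin{equation}\label{ids}
\Gamma'=2X^*SX,\quad\Gamma''=6X^*S^2X,\quad X\Gamma^{-1}X^*=I-\Lambda,\quad S\Lambda S=Q^{-1}.
\end{equation}
In particular, \eqref{tau} can be written as
\begin{equation}\label{tau2}
\tau=\tr\big(Q^{-1}(I-\Lambda)\big)=\|\Lambda^{1/2}SX\Gamma^{-1/2}\|_{\mathrm{HS}}^2,
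\end{equation}
where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm.

Put $\eta=\Gamma^{-1}\xi$ and $\varphi=(\Gamma^{-1}\xi,\xi)^{1/2}=\|\Gamma^{1/2}\eta\|>0$. Differentiating $\varphi^2$ gives
$$
2\varphi\varphi'=-(\Gamma'\eta,\eta),\qquad
2\varphi\varphi''+2\varphi'^2=-(\Gamma''\eta,\eta)+2\|\Gamma^{-1/2}\Gamma'\eta\|^2 .
$$
By the first identity and the Cauchy--Schwarz inequality, $4\varphi'^2\le\|\Gamma^{-1/2}\Gamma'\eta\|^2$. Using \eqref{ids} and \eqref{tau2}, we obtain
\begin{align*}
\varphi\varphi''&\ge-\tfrac12(\Gamma''\eta,\eta)+\tfrac34\|\Gamma^{-1/2}\Gamma'\eta\|^2\\
&=-3\|SX\eta\|^2+3\big((I-\Lambda)SX\eta,SX\eta\big)\\
&=-3\|\Lambda^{1/2}SX\eta\|^2\ \ge\ -3\tau\varphi^2 .
\end{align*}
Thus $\varphi''+3\tau\varphi\ge0$, and the Wronskian $\varphi'\psi-\varphi\psi'$ is non-decreasing on $(\beta,+\infty)$.

By \eqref{ids}, $R^*\Gamma^{-1}R=(B-x)^2-(B-x)^2Q^{-1}(B-x)^2$, so that
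$$
\varphi(x)=(x-\beta)\sqrt{1-(x-\beta)^2(Q(x)^{-1}e,e)}\,.
$$
Since $Q(\beta)$ is invertible, $\varphi\to0$ and $\varphi'\to1$ as $x\searrow\beta$. So the Wronskian tends to $\psi(\beta)>0$ at the left endpoint. As $x\to+\infty$, we have $\Gamma\to I$ and $\Gamma'\to0$. Hence $\varphi\to\|\xi\|$ and $\varphi'\to0$, and the Wronskian tends to $0$. This contradicts its monotonicity.
\end{proof}

To pass from half-lines to bounded intervals we use a variant of the mapping lemma of Boulton and Strauss \cite{BS}, in which $a$ is allowed to lie in $\spec(A)$. For $a<b$ put
$$
\mu(z)=-\frac1{z-a},\qquad c=\mu(b).
$$
Then $\mu$ is an automorphism of $\CC_+$, and it maps $\Rh\setminus[a,b]$ onto $(c,+\infty)$.

\begin{lemma}\label{mobius}
There is a reduced pair $(\tilde A,\tilde\LL)$ for $\mu(z_1),\dots,\mu(z_m)$ with the following property: if the compression $\tilde B$ of $\tilde A$ to $\tilde\LL$ satisfies $\tilde B\le cI$, then $N_A[a,b]\ge m$.
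\end{lemma}

\begin{proof}
Since $Q(a)>0$, the space $\tilde\LL=(A-a)\LL$ has dimension $m$. Let $\tilde P$ be the orthogonal projection onto it. Define a finite rank operator $V$ by $V(A-a)u=-u$ for $u\in\LL$, and $V=0$ on $\tilde\LL^\perp$. The symmetry of $A$ implies that $\tilde PV$ is self-adjoint. Therefore $\tilde A=V+V^*-\tilde PV$ is self-adjoint and agrees with $V$ on $\tilde\LL$. For $u\in\LL$ and $z\ne a$,
$$
(\tilde A-\mu(z))(A-a)u=(z-a)^{-1}(A-z)u .
$$
So the pencil $\tilde Q$ of the new pair satisfies $\det\tilde Q(\mu(z))=\kappa(z-a)^{-2m}\det Q(z)$ with a constant $\kappa>0$. This identifies all $2m$ zeros of $\det\tilde Q$, and shows that the pair is reduced for the points $\mu(z_j)$.

The inequality $\tilde B\le cI$ says that $-(u,(A-a)u)\le-(b-a)^{-1}\|(A-a)u\|^2$ for all $u\in\LL$. Equivalently, $((A-a)u,(A-b)u)\le0$ on $\LL$, and Lemma \ref{lehmann} applies.
\end{proof}

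\begin{proof}[Proof of Theorem \ref{angles}]
By \eqref{anglecond}, every real member of the selection lies in $[a,b]$ and contributes $1$ to the sum. So the non-real members satisfy \eqref{anglecond} with their own number in place of $m$. By Lemma \ref{reduce} and the identity $N_A=N_{A_0}+N_{A_1}$, we may assume that $(A,\LL)$ is a reduced pair for $z_1,\dots,z_m$ and that $m\ge1$. Then $a<b$, and $\theta_j:=\theta(z_j)\in(0,\pi)$. Put
$$
t_j=\frac\pi{\theta_j}-1>0,\qquad\nu_j=1+\frac1{t_j}=\frac{\pi}{\pi-\theta_j}.
$$
Condition \eqref{anglecond} says that $\sum t_j\le1$.

We pass to the pair from Lemma \ref{mobius} and mark the objects attached to it with a tilde; thus $\tilde z_j=\mu(z_j)$. The function $\alpha_j(x)=\pi-\arg(\tilde z_j-x)\in(0,\pi)$ has derivative $-\tilde\sigma_j$ and decreases to $0$ as $x\to+\infty$. Since
$$
\tilde z_j-c=\frac{z_j-b}{(b-a)(z_j-a)},
$$
we have $\alpha_j(c)=\pi-\theta_j=\pi/\nu_j$. Hence, with $\rho_j(x)=|x-\tilde z_j|$, the function
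$$
\psi_j=\rho_j\sin\nu_j\alpha_j=\im\tilde z_j\cdot\frac{\sin\nu_j\alpha_j}{\sin\alpha_j}
$$
is positive on $(c,+\infty)$. It has a positive limit at $+\infty$, and its derivative tends to $0$ there. From $\rho_j''=\tilde\sigma_j^2\rho_j$ and $(\rho_j^2\alpha_j')'=0$ we find $\psi_j''=-(\nu_j^2-1)\tilde\sigma_j^2\psi_j$.

Let $\psi=\prod_j\psi_j^{t_j}$. By the Cauchy--Schwarz inequality and Lemma \ref{bounds}(a),
\begin{align*}
\frac{\psi''}{\psi}&=\sum_jt_j\frac{\psi_j''}{\psi_j}-\sum_jt_j\Big(\frac{\psi_j'}{\psi_j}\Big)^2+\Big(\sum_jt_j\frac{\psi_j'}{\psi_j}\Big)^2\\
&\le-\sum_jt_j(\nu_j^2-1)\tilde\sigma_j^2\ \le\ -3\tilde\tau .
\end{align*}
Lemma \ref{sturm} gives $\tilde B\le cI$, and so $N_A[a,b]\ge m$. The optimality of \eqref{anglecond} is shown by Example I.
\end{proof}

\begin{proof}[Proof of Theorem \ref{match}]
Let $I_j$ be the closed interval of all $\lambda_j\in\RR$ satisfying \eqref{weighted}. Let $\Omega_j$ be the set of pairs $(\lambda,k)$, where $\lambda\in I_j\cap\spec(A)$ and $k$ is a positive integer not exceeding the multiplicity of $\lambda$. We need distinct representatives of $\Omega_1,\dots,\Omega_m$. By Hall's theorem \cite{Ha}, they exist provided $\bigcup_{j\in J}\Omega_j$ has at least $\#J$ elements for every $J\subset\{1,\dots,m\}$.

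Splitting $\bigcup_{j\in J}I_j$ into connected components, we may assume that this union is an interval $[a,b]$. For $j\in J$ it contains $I_j$, and so $\theta(z_j)\ge\pi/(1+t_j)$. Hence $\sum_{j\in J}\pi/\theta(z_j)\le\#J+1$, and Theorem \ref{angles} gives $N_A[a,b]\ge\#J$. The set $\bigcup_{j\in J}\Omega_j$ is infinite if $[a,b]$ meets the essential spectrum, and has exactly $N_A[a,b]$ elements otherwise. This verifies Hall's condition.

For $t_j=1/m$ the factor in \eqref{weighted} is $\tan\frac{\pi m}{2m+2}=K_m$. Its optimality is shown by Example I.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Assume (ii). By Lemma \ref{reduce}, it is enough to prove that $N_A[a,b]\ge m$ for reduced pairs. Pass to the pair from Lemma \ref{mobius}, and let $\tilde f$ be the Blaschke product $f\circ\mu^{-1}$ brought to the normal form \eqref{normal}. Its critical points in $\CC_+$ are the $\mu(z_j)$, and it is one-to-one on $(c,+\infty)$. It already takes every real value to the right of its largest finite pole, so this pole cannot exceed $c$.

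The function $\psi=(\tilde f')^{-1/2}$ is therefore smooth and positive on $(c,+\infty)$, with $\psi\to1$ and $\psi'\to0$ at $+\infty$. By Lemma \ref{bounds}(b),
$$
\psi''=-\tfrac12\{\tilde f,x\}\psi\le-3\tilde\tau\psi .
$$
Lemmas \ref{sturm} and \ref{mobius} now give (i).

Conversely, take $f$ in the normal form \eqref{normal}. For $t\in\RR$ let
\begin{equation}\label{arrow}
A^{(t)}=\begin{pmatrix}\diag(\beta_1,\dots,\beta_m)&\gamma\\ \gamma^{T}&t\end{pmatrix},\qquad\LL=\CC^m\oplus\{0\},
\end{equation}
where $\gamma$ is the column with entries $\gamma_k$. Here $W=\gamma\gamma^T$, so
$$
\det Q(z)=\Big(1+\sum_k\frac{\gamma_k^2}{(\beta_k-z)^2}\Big)\prod_k(\beta_k-z)^2=f'(z)\prod_k(\beta_k-z)^2 .
$$
Hence $\spec_2^+(A^{(t)},\LL)$ is $z_1,\dots,z_m$ for every $t$. Also
$$
\det(A^{(t)}-z)=(t-f(z))\prod_k(\beta_k-z),
$$
so the eigenvalues of $A^{(t)}$ are the $m+1$ solutions of $f(x)=t$.

Suppose that (ii) fails. The map $f:\Rh\to\Rh$ is a local homeomorphism, so the values which it takes at least twice on the open arc $\Rh\setminus[a,b]$ form a non-empty open set. Choose a finite $t$ in this set. Then two eigenvalues of $A^{(t)}$ lie outside $[a,b]$, and at most $m-1$ lie inside.
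\end{proof}

The remaining proof compares two expressions for the argument of a determinant, a device familiar from the theory of sectorial matrices (cf.\ \cite{HS}).

\begin{proof}[Proof of Theorem \ref{additive}]
Select the points with $\theta(\zeta_j)>\pi/2$. The real ones lie in $[a,b]$ and contribute $1$ each. By Lemma \ref{reduce} we may therefore assume that $a<b$ and that $(A,\LL)$ is a reduced pair for points $z_1,\dots,z_m$ with $\theta(z_j)>\pi/2$. With $Z=B+iY$ from Lemma \ref{fact},
$$
(Z^*-a)(Z-b)=H+i(b-a)Y,\qquad H:=(B-a)(B-b)+W .
$$
Let $h_1,\dots,h_m$ be the eigenvalues of $(b-a)^{-1}Y^{-1/2}HY^{-1/2}$. Taking determinants, we get
$$
\prod_j(\overline z_j-a)(z_j-b)=(b-a)^m\det Y\prod_k(h_k+i).
$$
So $\sum_j\theta(z_j)$ and $\sum_k\arg(h_k+i)$, with arguments taken in $(0,\pi)$, agree modulo $2\pi$. This holds for all $b>a$, and both sums are continuous in $b$. Both tend to $0$ as $b\searrow a$, because $H\to Q(a)>0$. Hence they are equal.

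If exactly $l$ of the $h_k$ are negative, it follows that $\sum_j\theta(z_j)\le l\pi+(m-l)\pi/2$, that is, $l\ge\sum_j(2\theta(z_j)/\pi-1)$. The form $(Hu,u)=((A-a)u,(A-b)u)$ is negative definite on a subspace of dimension $l$, and Lemma \ref{lehmann} completes the proof.
\end{proof}

\section{More on Example I}

We verify that $\det Q(z)=(z^2+1)^m$ for the pair \eqref{exI}. Let $d=m+1$ and
$$
f(z)=id\,\frac{1+\omega^d}{1-\omega^d},\qquad\omega=\frac{z-i}{z+i}.
$$
This is a Blaschke product of degree $d$. Its only critical point in $\CC_+$ is $i$, with multiplicity $m$. We have $f(\cot\vartheta)=d\cot(d\vartheta)$, and therefore
\begin{equation}\label{finf}
f(z)=z-\frac{d^2-1}{3z}+O(z^{-3}),\qquad z\to\infty .
\end{equation}
So $f$ is in normal form, and the corresponding pair \eqref{arrow} with $t=0$ has $\det Q(z)=(z^2+1)^m$.

The eigenvalues of $A^{(0)}$ are the zeros $\cot\vartheta_k$ of $f$. The last basis vector $e$ spans $\LL^\perp$ and satisfies $((A^{(0)}-z)^{-1}e,e)=-1/f(z)$. Comparing residues, we see that its coordinates in a suitable orthonormal basis of eigenvectors are
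$$
f'(\cot\vartheta_k)^{-1/2}=\frac1{d\sin\vartheta_k}.
$$
In this basis the pair takes the form \eqref{exI}, as claimed.

\begin{rem}
The same example is extremal for the size of the residual. For any reduced pair, \eqref{tau2} shows that $x^4\tau(x)\to\|R\|_{\mathrm{HS}}^2$ as $x\to+\infty$. Lemma \ref{bounds}(a) with $t_j=y_j/\sum_ky_k$ then gives
$$
\|(I-P)A|_\LL\|_{\mathrm{HS}}^2\le\frac13\Big(\sum_j\im z_j\Big)^2+\frac23\sum_j(\im z_j)^2 .
$$
In Example I the left-hand side is $\sum\gamma_k^2=(m^2+2m)/3$ by \eqref{finf}, so equality holds.
\end{rem}

\section{More on Example II}

The interval $[-b,b]$ subtends the same angle $\theta$ at both points $\pm s+i$, and $\cot\theta=(1+s^2-b^2)/(2b)$. Condition \eqref{anglecond} reads $\theta\ge2\pi/3$, that is, $b^2-2b/\sqrt3\ge1+s^2$. This is \eqref{exIIa}.

To derive \eqref{exIIb}, let $r=r(s)$ and $\beta=(1+s^2)/r$. Then $r^2>1+s^2$, so $0<\beta<r$. The function
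$$
f(z)=\frac{z(z^2-r^2)}{z^2-\beta^2}=z+\frac{r^2-\beta^2}{2}\left(\frac1{\beta-z}+\frac1{-\beta-z}\right)
$$
is thus a Blaschke product of degree $3$. The number $r$ solves the equation $r^4-2(1-s^2)r^2-3(1+s^2)^2=0$, whence $r^2-3\beta^2=2(1-s^2)$. Consequently
\begin{align*}
(z^2-\beta^2)^2f'(z)&=z^4+(r^2-3\beta^2)z^2+r^2\beta^2\\
&=\big((z-s)^2+1\big)\big((z+s)^2+1\big),
\end{align*}
and the critical points of $f$ in $\CC_+$ are $\pm s+i$.

Now $f$ maps $(r,+\infty)$ bijectively onto $(0,+\infty)$, maps $(-\infty,-r)$ bijectively onto $(-\infty,0)$, and fixes $\infty$. Also $f(r)=f(-r)=0$. So $f$ is one-to-one on $\Rh\setminus[-b,b]$ exactly when $b\ge r$, and \eqref{exIIb} follows from Theorem \ref{exact}.

\section{Concluding remarks}

A second order relative spectrum certifies a lower bound for the number of spectral points in an interval, whatever the quality of the trial space. For a cluster of $m$ conjugate pairs, the price is a widening of the intervals \eqref{LSenc} by the factor $K_m\sim2m/\pi$. Example I shows that this price cannot be lowered in general. For a given cluster, Theorem \ref{exact} says exactly which intervals must contain $m$ spectral points.

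All our optimality statements concern what can be deduced from the points of $\spec_2(A,\LL)$. If the matrices $B$ and $W$ are used as well, then Lemma \ref{lehmann} can be applied directly, as in \cite{Le} and \cite{DP}, and may give shorter intervals for a particular operator. No upper bound on $N_A[a,b]$ follows from either kind of data, since one can add an orthogonal summand to $A$ without changing them.

One question is left open. Given $m$ pairs and an integer $k$ with $1<k<m$, which intervals must contain $k$ spectral points? Theorem \ref{additive}, and Theorem \ref{exact} applied to sublists, give sufficient conditions. We do not claim that these are necessary.

\end{document}
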